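# Quality-Aware User Selection for Synchronous Wireless Federated Learning: A SETH-Tight Accuracy Exponent and a Randomized Near-Linear-Time Scheme

Claude

*Autonomous unpublished manuscript*

***Abstract*—In quality-aware wireless federated learning, a server chooses users and mini-batch sizes to minimize a training loss bound plus computation and communication costs. For synchronous learning with continuous mini-batch sizes, Zhao and Gong gave a greedy algorithm with an additive error. We determine how far this guarantee can be improved. For $N$ users, we compute a $(1+\varepsilon)$-approximation deterministically in time $\tilde O(N^{3/2}\varepsilon^{-1/2})$, and with randomization in time $\tilde O(N+\varepsilon^{-1})$. Here $\tilde O$ hides polynomials in $\log(N/\varepsilon)$ and in the bit length of one input number. Under the Strong Exponential Time Hypothesis (SETH), the exponent $1/2$ cannot be lowered, even with time subexponential in $N$. Unconditionally, two access points that split the users need $\tilde\Theta(\varepsilon^{-1/2})$ bits of communication in the worst case to approximate the optimum. The asynchronous selection problem has no fully polynomial approximation scheme unless P = NP.**

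***Index Terms*—Wireless federated learning, user selection, approximation schemes, lower bounds.**

## I. Introduction

In wireless federated learning (FL), edge devices compute stochastic gradients on their own data and upload them to a server. A larger mini-batch gives an update with smaller variance, that is, higher *quality*. The server pays for each sample and for each upload, and these prices differ across devices and channels. It must therefore decide which users take part and how much each computes.

Zhao and Gong [1] formulated this decision for non-convex synchronous learning. They applied the double greedy algorithm for submodular maximization [2] to a shifted objective, and bounded the system loss over $T$ rounds by $\frac13\mathrm{OPT}+O(T)$. The additive term comes from the shift, and the ratio to the optimum is unbounded (Section VI).

We ask how close to the optimum a server can get, and at what computational price. There are three difficulties. 1) The problem is of knapsack type, and general knapsack schemes are tied to $(\min,+)$-convolution. 2) The objective is smooth in the total mini-batch size, but rounding users' sizes still causes first-order errors, because the marginal value of a sample at the optimum is unknown. 3) Errors accumulate over the users.

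Our contributions are the following.

- For the synchronous problem, we give a deterministic scheme with running time $\tilde O(N^{3/2}\varepsilon^{-1/2})$. We show that its exponent of $1/\varepsilon$ is optimal under SETH.
- We give a randomized scheme for the same problem with running time $\tilde O(N+\varepsilon^{-1})$, for arbitrary prices and capacities.
- We prove an unconditional communication lower bound of $\Omega(\varepsilon^{-1/2})$ bits, which is tight up to the factors hidden by $\tilde O$.
- We show that joint user selection and mini-batch size design for asynchronous learning, which [1] leaves to future work, has no fully polynomial scheme unless P = NP.

Section II discusses earlier work and Section III states the problems. Section IV gives the lower bounds, Section V the algorithms, and Section VI a comparison with the greedy algorithm. Proofs are in the Appendix.

## II. Related Work

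**Quality-Aware Federated Learning.** Our objective is that of [1]. Other work optimizes mini-batch sizes for training latency [3], [4], which leads to different problems.

**Approximation Schemes for Knapsack.** Antoniadis et al. [5] gave a fully polynomial scheme for knapsack with a convex cost in place of a capacity. Some such scheme is therefore to be expected here, and our subject is its complexity. Ordinary knapsack can be approximated in time $\tilde O(N+\varepsilon^{-2})$ [6], [7]. It can also be approximated in time $\tilde O(N+\varepsilon^{-\rho})$ given an $\tilde O(n^\rho)$ algorithm for $(\min,+)$-convolution [8]. Conversely, subquadratic schemes give subquadratic convolution [9]. Time $\tilde O(N+\varepsilon^{-7/4})$ suffices if the capacity may be slightly exceeded [10], and near-linear time is known for Partition, where items have no separate prices [11]. We know of no earlier scheme for our problem that is near-linear, or sublinear in $1/\varepsilon$, even without computation costs.

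**Techniques.** Lifting points to a parabola and merging small summaries are ideas from geometric coresets [12]. Square-root bounds for approximating convex functions are classical [13]. Chen, Tao and Verschae [14] obtained a square root in the exponent of a scheme for $\ell_q$ load balancing. We also use merging along a binary tree, as in [15], and Bringmann's two-level color coding [16]. Our main new step is to show that, when users are ordered by unit price, the *squared* sizes of the lifted summaries sum to $\tilde O(N+1/\varepsilon)$. The lower bounds are short reductions from [17]–[19].

## III. Quality-Aware User Selection

**Synchronous FL.** In a given round, user $i$ has a computation cost $c_i\ge0$ per sample, a communication cost $m_i\ge0$, and a maximum mini-batch size $B_i>0$. As in [1], mini-batch sizes are continuous. The server solves

$$
\min_{0\le D_i\le B_i}\ J(D)=\frac{a}{\sum_{i=1}^N D_i}+\sum_{i:D_i>0}(m_i+c_iD_i), \tag{1}
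$$

where $a>0$ and $J(0)=\infty$. This is problem (10) of [1], with $a=\gamma L\eta_t^2\sigma^2/\sum_{t'}\eta_{t'}$ and with the factor $1-\gamma$ absorbed into the costs. Here $L$ is the smoothness constant, $\eta_t$ the stepsize, $\sigma^2$ the per-sample variance, and $\gamma$ the weight of the loss bound.

We write $\mathrm{OPT}$ for the minimum, which exists by lower semicontinuity. User $i$ is *selected* if $D_i>0$ and *full* if $D_i=B_i$. Its *unit price* is $e_i=c_i+m_i/B_i$. The $T$-round problem of [1] is a sum of independent instances of (1), so approximation ratios carry over to it.

**Asynchronous FL.** Each user has a fixed time window from download to upload, and all endpoints are distinct. The server selects a set $S$ of $T$ users and sizes $0<D_i\le B_i$. Each upload ends one round. Let $\kappa_i(S)$ count the other selected users whose windows contain the upload time of $i$. With a constant stepsize $\eta$, the bound of [1, Theorem 3] gives the objective

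$$
a_0+\sum_{i\in S}\Big(\frac{a_1+a_2\kappa_i(S)}{D_i}+c_iD_i+m_i\Big). \tag{2}
$$

Here $a_0$ is proportional to the initial loss gap, $a_1=\gamma L\eta\sigma^2/T$, and $a_2=2L\eta a_1$.

**Computation Model.** The inputs of (1) are multiples of $2^{-b}$ and are at most $2^b$. The notation $\tilde O$ hides factors polynomial in $b$ and $\log(N/\varepsilon)$.

## IV. Lower Bound Analysis

### A. Case of Synchronous Learning

We first bound the running time of any approximation scheme.

*Theorem 1:* Problem (1) is NP-hard. Under SETH, for every $\alpha<1/2$ there is $\beta>0$ such that no deterministic algorithm approximates $\mathrm{OPT}$ within a factor $1+\varepsilon$ in time $2^{\beta N}\varepsilon^{-\alpha}\,\mathrm{poly}(b)$.

*Remark 1:* In the hard instances, missing the best total mini-batch size by a fraction $\delta$ changes the objective by a fraction of order $\delta^2$. This is the origin of the exponent $1/2$. Theorem 3 shows that heterogeneous prices do not raise it.

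The same exponent appears without a complexity assumption. Suppose that two access points know $a$, $b$, $\varepsilon$ and a bound $N$ on the number of users. Each knows only its own users' parameters, and one of them must output a number in $[\mathrm{OPT},(1+\varepsilon)\mathrm{OPT}]$.

*Theorem 2:* Every randomized interactive protocol with success probability at least $2/3$ exchanges $\Omega(\varepsilon^{-1/2})$ bits on some instance with $N=O(\varepsilon^{-1/2})$ and $b=O(\log(1/\varepsilon))$. One deterministic message of $\tilde O(\varepsilon^{-1/2})$ bits always suffices.

### B. Case of Asynchronous Learning

*Proposition 1:* Unless P = NP, problem (2) has no $(1+\varepsilon)$-approximation algorithm whose running time is polynomial in the input length and $1/\varepsilon$. This holds even when all $B_i=1$ and all $c_i=0$.

*Remark 2:* The coupling of updates identified in [1] thus changes the complexity of user selection. The schemes below cannot extend to (2) unless P = NP.

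## V. Approximate User Selection and Mini-Batch Size Design

We first normalize (1). Since $2^{-2b}/N\le\mathrm{OPT}\le3\cdot2^{2b}$, one of $O(b+\log N)$ powers of two $Z$ satisfies $Z/2\le\mathrm{OPT}\le Z$. We run each algorithm for all these values and return the best solution. The time bounds hold for every $Z$.

Measure costs in units of $Z$ and mini-batch sizes in units of $a/Z$. For the correct $Z$ this gives

$$
a=1,\qquad \tfrac12\le\mathrm{OPT}\le1 .
$$

We assume $\varepsilon\le1/4$ and find a solution of value at most $\mathrm{OPT}+2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ then gives the ratio $1+\varepsilon$.

Let $\delta$ be the power of two in $(\sqrt\varepsilon/2,\sqrt\varepsilon\,]$. The *grid* consists of the multiples of $\delta$ in $(0,1]$ and, for each $k\ge0$, the multiples of $2^k\delta$ in $(2^k,2^{k+1}]$. It has $\tilde O(\varepsilon^{-1/2})$ points up to $\max_iB_i$. Our algorithms give user $i$ only the size $0$, the size $B_i$, or a grid point. All resulting totals and costs are fractions of $\tilde O(1)$ bits with a common denominator.

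### A. Structure of Optimal Mini-Batch Sizes

Number the users so that $c_1\le\dots\le c_N$. The first sentence of part (a) below is the filling rule of [1, Theorem 4].

*Lemma 1:* There is an optimal solution $D^*$ with the following properties.

(a) Every selected user except possibly the last is full. If the last one, $j$, is not full, rounding $D_j^*$ up to a grid point or to $B_j$, whichever comes first, increases $J$ by at most $\varepsilon$.

(b) $\sum_i\min\{D_i^*,1\}<30$.

(c) Let $w\le1/2$, and let $i$ be a selected user with $B_i\le w$. Then $e_i\le2$, and $e_i\le e_{i'}+3w$ for every unselected $i'$ with $B_{i'}\le w$. If $i$ is not full, then $m_i\le2w^2$.

We write $\hat D$ for the rounded solution, so $J(\hat D)\le\mathrm{OPT}+\varepsilon$.

### B. Summaries of Partial Solutions

A *state* $(x,p)$ records the total mini-batch size and the total cost of an allocation. A *table* is a finite set of states. Allocations are recovered through pointers. For tables on disjoint sets of users, $\mathcal P\oplus\mathcal Q$ is the table of pairwise sums. Define

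$$
\psi(x)=\begin{cases}1/x,&x\ge1/2,\\4-4x,&x<1/2,\end{cases}
\qquad
\Phi_{\mathcal P}(u)=\min\Big\{2,\min_{(x,p)\in\mathcal P}\big[p+\psi(x+u)\big]\Big\}.
$$

Here $u\ge0$ is the amount supplied by other users. A value $p+\psi(x+u)<2$ forces $x+u>1/2$, so it equals the true value $p+1/(x+u)$.

*Lemma 2:* A deterministic procedure $\mathrm{Trim}(\mathcal P,\theta)$ computes, in time $\tilde O(|\mathcal P|)$, a table $\mathcal P'\subseteq\mathcal P$ with the following properties.

(a) $\Phi_{\mathcal P'}(u)\le\Phi_{\mathcal P}(u)+\theta$ for all $u\ge0$.

(b) $|\mathcal P'|=\tilde O(1+\theta^{-1/2})$.

(c) If there are $e,X,V$ such that all states of $\mathcal P$ satisfy $x\le X$ and $0\le p-ex\le V$, then
$$|\mathcal P'|^2=\tilde O\big(1+(V+X^2)/\theta\big).$$

We call $\theta$ the *tolerance*. Since costs are nonnegative,

$$
\Phi_{\mathcal P\oplus\mathcal Q}(u)=\min\Big\{2,\min_{(x,p)\in\mathcal Q}\big[p+\Phi_{\mathcal P}(u+x)\big]\Big\},
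\qquad
\Phi_{\mathcal P\cup\mathcal Q}=\min\{\Phi_{\mathcal P},\Phi_{\mathcal Q}\}. \tag{3}
$$

By induction, inserting calls to Trim into an expression made of sums and unions raises $\Phi$ by at most the sum of their tolerances.

### C. Case of High Accuracy

**Algorithm 1: Sequential user selection**

Start with $\mathcal P_0=\{(0,0)\}$. For $j=1,\dots,N$, do the following.

1. For each $(x,p)\in\mathcal P_{j-1}$, minimize $p+m_j+c_jD+1/(x+D)$ over $D=B_j$ and the grid points below $B_j$. Record the best solution seen so far.
2. Set $\mathcal P_j=\mathrm{Trim}\big(\mathcal P_{j-1}\oplus\{(0,0),(B_j,e_jB_j)\},\ \varepsilon/N\big)$.

Return the recorded solution.

*Theorem 3:* Algorithm 1 yields a deterministic $(1+\varepsilon)$-approximation for (1) in time $\tilde O(N^{3/2}\varepsilon^{-1/2})$.

*Remark 3:* Under SETH, Theorems 1 and 3 show that the best exponent of $1/\varepsilon$ among deterministic schemes polynomial in $N$ and $b$ is exactly $1/2$.

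### D. Case of Many Users

Adding two tables takes time proportional to the product of their sizes. We therefore arrange the users so that Lemma 2(c) keeps most tables small. Let $h$ be the least power of two with $h\ge64+\log_2N$.

**Algorithm 2: Near-linear-time user selection**

1. *Classes.* Users with $B_i>1/2$ form class $w=1$. For $w=\frac12,\frac14,\dots$, users with $w/2<B_i\le w$ form class $w$. Ignore empty classes. A user of class $w$ is *flexible* if $w=1$ or $m_i\le2w^2$.
2. *Groups.* Class 1 is a single group. In every other class, put $M=64/w$ and proceed as follows.
   - Delete the users with $e_i>2$, and sort the others by increasing unit price.
   - The first $M$ users, or all users if there are fewer, form singleton groups in this order. Let $\bar e$ be their largest unit price.
   - If users remain, delete those with $e_i>\bar e+3w$. Assign the others independently and uniformly to $M$ further groups.
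3. *Group tables.* For each group, run $h$ independent trials and take the union of the resulting tables. A trial colors the group's users independently and uniformly with $h^2$ colors. The *menu* of a color contains:
   - the state $(0,0)$;
   - the state $(B_i,e_iB_i)$ for each user of that color;
   - for each grid point $D$, the cheapest state $(D,m_i+c_iD)$ among flexible users of that color with $B_i\ge D$, if there is one.

   Trim each menu. Then add the menus one at a time, trimming after each addition. These calls use tolerance $w\theta$.
4. *Merging.* Within each class, add consecutive tables in pairs, level by level. A table at level $\ell\ge1$ covers a *block* of at most $2^\ell$ consecutive groups and is trimmed with tolerance $2^\ell w\theta$.
5. *Output.* Add the class tables one at a time, trimming with tolerance $\theta$. Return the best allocation in the final table.

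The parameter $\theta\le1$ is the largest power of two for which all tolerances sum to at most $\varepsilon$.

*Theorem 4:* Algorithm 2 runs in time $\tilde O(N+\varepsilon^{-1})$ and yields a $(1+\varepsilon)$-approximation for (1) with probability at least $0.99$.

*Remark 4:* A block that supplies an amount $X$, with unit prices spread over a range $U$, receives a tolerance of about $\varepsilon X$. Its squared table size is then about $(X+U)/\varepsilon$. Both $X$ and $U$ sum to $\tilde O(1)$ along a level, so enumerating all pairs is already fast enough.

## VI. Comparison with the Greedy Algorithm

The algorithm of [1] maximizes $\mathcal G(S)=J_{\max}-J(S)$ with $\mathcal G(\emptyset)=0$. Here $J(S)$ is the best value when all users of $S$ pay their communication costs. For a single round,
$$J_{\max}=a+\max_ic_i\cdot\max_iB_i+N\max_im_i .$$

Take three users with $a=B_i=c_i=1$, $m_1=R>0$ and $m_2=m_3=0$. Adding user 1 to the empty set gains $2R$, while removing it from the full set gains $R$. The greedy algorithm therefore keeps user 1 and pays $R+2$, whereas $\mathrm{OPT}=2$. Its ratio grows without bound with $R$. The ratio of Algorithm 1 is at most $1+\varepsilon$ on every instance.

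## VII. Conclusion and Future Work

Synchronous quality-aware user selection has a randomized near-linear-time approximation scheme. Its optimal accuracy exponent is $1/2$, under SETH for running time and unconditionally for two-party communication. These results concern the design objective of [1], which contains a bound on the training loss rather than the loss itself. We have not optimized the logarithmic factors.

Two questions remain open. The first is whether time $\tilde O(N+\varepsilon^{-\alpha})$ is possible for some $\alpha<1$. The second is whether (2) can be approximated within $1+\varepsilon$ in polynomial time for each fixed $\varepsilon$.

## Appendix

### A. Proof of Theorem 1

Subset Sum asks whether some of the positive integers $s_1,\dots,s_N\le\tau$ sum to $\tau$. It is NP-hard. By [17], SETH implies that for each $\zeta>0$ there is $\beta>0$ such that it cannot be solved in time $O(\tau^{1-\zeta}2^{\beta N})$.

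Set $a=\tau^2$, $c_i=0$ and $m_i=B_i=s_i$. It is best to make all selected users full. A selection of total size $x$ then has value
$$\frac{\tau^2}{x}+x=2\tau+\frac{(x-\tau)^2}{x}.$$
Thus $\mathrm{OPT}=2\tau$ on yes-instances, and $\mathrm{OPT}\ge2\tau+1/(\tau+1)$ otherwise. Any $\varepsilon\le1/(5\tau^2)$ separates the two cases.

Take $\varepsilon=1/(5\tau^2)$. Since $b=O(\log\tau)$, an algorithm as in the theorem would solve Subset Sum in time $2^{\beta N}\tau^{2\alpha}\,\mathrm{polylog}\,\tau$. This contradicts [17] with $\zeta=1/2-\alpha$. ∎

### B. Proof of Theorem 2

Deciding whether two nonempty sets $I,I'\subseteq\{1,\dots,n\}$ intersect requires $\Omega(n)$ bits of randomized communication [18]. Let $n=\lfloor(720\varepsilon)^{-1/2}\rfloor$, and use the construction of Appendix A with $\tau=12n$. The first access point has the sizes $4n+i$ for $i\in I$. The second has the sizes $8n-i'$ for $i'\in I'$.

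One user, or two users of the first access point, supply less than $\tau$. Two users of the second access point, or any three users, supply more. A mixed pair supplies $\tau+i-i'$. Hence $\tau$ is a subset sum exactly when the sets intersect. Since $\varepsilon\le1/(5\tau^2)$, the lower bound follows.

For the upper bound, the first access point does the following for each $Z$. It forms the table of all allocations that give each of its users zero, a grid point or the maximum size. It trims this table with tolerance $\varepsilon$ and sends the $\tilde O(\varepsilon^{-1/2})$ remaining states. The second access point completes each state with every such allocation of its own users and outputs the least true value. Lemmas 1(a) and 2(a) bound this value by $\mathrm{OPT}+2\varepsilon$ in normalized units. ∎

### C. Proof of Proposition 1

Max-Cut is NP-hard on interval graphs [19]. Use the intervals of such a graph as windows, and set $B_i=1$, $c_i=0$ and $m_i=N-\deg(i)$. Choose $L\eta=1/(2N)$, which satisfies the stepsize condition of [1, Theorem 3] for all delays up to $N$. Choose the variance and the initial gap so that $a_0=a_1=2N$. Then $a_2=2$.

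For a given $S$, it is best to take all $D_i=1$. Each overlapping pair in $S$ contributes exactly one to $\sum_{i\in S}\kappa_i(S)$. So (2) equals
$$2N+3NT-\mathrm{cut}(S),$$
a positive integer at most $5N^2$. An approximation with $\varepsilon=1/(6N^2)$ therefore finds an optimal $S$. Trying every $T$ solves Max-Cut. ∎

### D. Proof of Lemma 1

Take an optimal solution with total size $x$. Since $1/x\le\mathrm{OPT}\le1$, we have $x\ge1$.

(a) Redistribute $x$ among the selected users, filling them in index order. Neither kind of cost increases, and we call the result $D^*$. If the last selected user $j$ is not full, stationarity gives $c_j=1/x^2$. Rounding adds an amount $\Delta\le\delta\max\{1,D_j^*\}\le\delta x$. It changes $J$ by
$$\frac{\Delta}{x^2}+\frac1{x+\Delta}-\frac1x=\frac{\Delta^2}{x^2(x+\Delta)}\le\delta^2\le\varepsilon .$$

(b) Otherwise we can greedily form five disjoint sets of users, each with $\sum\min\{D_i^*,1\}\in[5,6)$. Their costs sum to at most 1. The cheapest set alone has value at most $1/5+1/5<1/2$, a contradiction.

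(c) Removing $i$ does not improve the solution, so
$$m_i+c_iD_i^*\le\frac{D_i^*}{x(x-D_i^*)}. \tag{4}$$
Hence $e_i\le c_i+m_i/D_i^*\le1/(x(x-w))\le2$. Adding $i'$ at full size does not improve it either, so $e_{i'}\ge1/(x(x+w))$. Therefore
$$e_i-e_{i'}\le\frac{2w}{x(x^2-w^2)}\le3w .$$
If $i$ is not full, substituting $c_i=1/x^2$ in (4) gives
$$m_i\le\frac{(D_i^*)^2}{x^2(x-D_i^*)}\le2w^2 .\qquad∎$$

### E. Proof of Lemma 2

*Procedure.* Delete the states with $p>2$, which does not change $\Phi$. Split the others according to $x$ into the ranges $[0,1]$ and $(2^k,2^{k+1}]$ for $k\ge0$. There are $\tilde O(1)$ nonempty ranges, and we treat each separately.

Put $K=16$ for the first range and $K=2^{1-3k}$ for the others. Then $\psi'$ is $K$-Lipschitz to the right of the range's left endpoint. Within the range,
$$Kx^2/2\le8\min\{x,1\}^2. \tag{5}$$

Lift each state $(x,p)$ to $(x,q)$, where $q=p+Kx^2/2$. Let $f$ be the function whose graph is the lower convex hull of the lifted points. Keep its leftmost vertex. From the last kept vertex, keep the farthest vertex whose chord lies at most $\theta$ above $f$, and repeat until the rightmost vertex is kept.

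The *gap* of a chord, its greatest height above $f$, can only grow when the chord is extended. It can be computed by binary search on the slopes of $f$. Sorting and one scan therefore take time $\tilde O(|\mathcal P|)$.

*Accuracy.* Fix a state $(x,p)$ and $u\ge0$, and let $\lambda=\psi'(x+u)-Kx$. Every state $(x',p')$ in the same range satisfies

$$
\begin{aligned}
p'+\psi(x'+u)-p-\psi(x+u)
&\le p'-p+\psi'(x+u)(x'-x)+\tfrac K2(x'-x)^2\\
&=(q'+\lambda x')-(q+\lambda x).
\end{aligned} \tag{6}
$$

Some convex combination of at most two kept vertices has first coordinate $x$ and second coordinate at most $f(x)+\theta\le q+\theta$. The last expression in (6) is affine in $(x',q')$, so it is at most $\theta$ at one of these vertices. This proves (a).

*Size.* Suppose that $0\le q-ex\le H$ for all lifted points, so that $0\le f(x)-ex\le H$. By (5), we may take $e=0$ and $H=10$ in case (b), and $H=V+8X^2$ in case (c).

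Suppose that $n$ vertices are kept. A chord spanning two consecutive kept chords has gap greater than $\theta$. This gives $\lfloor(n-1)/2\rfloor$ intervals with disjoint interiors, each with gap greater than $\theta$. On each of them, the length times the increase in slope exceeds $\theta$.

Cut the domain of $f$ at distances $\frac12,\frac14,\frac18,\dots$ of its length from either end. Stop when the two end pieces are shorter than the least distance between distinct values of $x$. This gives $\tilde O(1)$ pieces. The end pieces contain none of our intervals, and each cut point is interior to at most one.

Any other piece, of length $d$, is at distance at least $d$ from both ends. By convexity, the slopes of $f$ on it lie in $[e-H/d,\ e+H/d]$. If it contains $n'$ of our intervals, the Cauchy–Schwarz inequality gives
$$n'\sqrt\theta\le\sqrt{d\cdot 2H/d}=\sqrt{2H}.$$
Hence $n=\tilde O(1+\sqrt{H/\theta})$, which proves (b) and (c). ∎

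### F. Proof of Theorem 3

Let $j$ be the last selected user of $\hat D$, and put $u=\hat D_j$. All earlier selected users are full. By Lemma 2(a) and (3),
$$\Phi_{\mathcal P_{j-1}}(u)+m_j+c_ju\le J(\hat D)+\varepsilon\le\mathrm{OPT}+2\varepsilon<2 .$$
The left side is therefore the true value of a solution, and step 1 finds one that is at least as good.

Each table has $\tilde O(\sqrt{N/\varepsilon})$ states. The function minimized in step 1 is convex in $D$, so binary search takes time $\tilde O(1)$ per state. Summing over the $N$ iterations gives the bound. ∎

### G. Proof of Theorem 4

*No selected user is deleted.* Each full user of class $w$ contributes more than $w/2$ to the sum in Lemma 1(b), and at most one selected user is not full. So class $w$ has fewer than $64/w$ users selected by $D^*$. If a class has $M$ singleton groups, one of them is thus unselected. By Lemma 1(c), step 2 deletes no selected user, and a selected user that is not full is flexible.

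*Success probability.* There are at most $2N$ groups. The group of class 1 has fewer than $64\le h$ selected users. A random group receives at least $h$ selected users with probability at most
$$\binom Mh M^{-h}\le\frac1{h!}\le2^{-h}.$$
If a group has at most $h$ selected users, one trial gives them distinct colors with probability at least $1/2$. Hence, except with probability $4N2^{-h}<0.01$, every group has such a trial. Assume that this happens.

*Accuracy.* Each menu state uses at most one user, and we only add tables on disjoint sets of users. So every state is feasible.

Consider the final table with all trimming omitted. In the successful trial of each group, each selected user's menu has a state of size $\hat D_i$ and cost at most $m_i+c_i\hat D_i$. Choose these states, and choose $(0,0)$ from the other menus. The result has value at most $J(\hat D)$. By (3), the trimmed final table has $\Phi(0)\le\mathrm{OPT}+2\varepsilon<2$, as required.

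*The tolerance.* Regard the groups as the blocks of level 0. A class has at most $128/w$ groups, and this bound is a power of two. So level $\ell$ has at most $128/(2^\ell w)$ blocks. Each block makes $O(h^3)$ calls to Trim with tolerance $2^\ell w\theta$. There are $O(b)$ classes and $O(\log(2N))$ levels per class. All tolerances therefore sum to $\tilde O(1)\cdot\theta$, which gives $1/\theta=\tilde O(1/\varepsilon)$.

*Table sizes.* Consider a block at level $\ell$ in a class with $w\le1/2$. Let $[e,e+U]$ be the smallest interval containing its users' unit prices, with $U=0$ for a block without users. A nonzero menu state $(D,p)$ of user $i$ satisfies
$$p-eD=(e_i-e)D+m_i(1-D/B_i)\in[0,\ Uw+2w^2],$$
because either $D=B_i$ or the user is flexible. A state of the block is a sum of at most $r=2^\ell h^2$ menu states. Lemma 2(c) thus applies with $X=rw$ and $V=r(Uw+2w^2)$. Every trimmed table $\mathcal P$ of the block satisfies

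$$
|\mathcal P|^2=\tilde O\Big(1+\frac{U+2^\ell w}{\varepsilon}\Big). \tag{7}
$$

The union of the $h$ trial tables of a group obeys the same bound.

The singleton groups are sorted and have unit prices in $[0,2]$. All later users have unit prices in $[\bar e,\bar e+3w]$. Summing over the blocks of one level gives
$$\sum U\le2+3w\cdot2M=386,\qquad \sum2^\ell w\le128 .$$
Class 1 and step 5 produce only $\tilde O(1)$ trimmed tables, each of size $\tilde O(\varepsilon^{-1/2})$ by Lemma 2(b). Together with (7), this shows that the squared sizes of all tables entering an addition sum to $\tilde O(N+1/\varepsilon)$.

*Running time.* Computing and trimming $\mathcal P\oplus\mathcal Q$ takes time $\tilde O(|\mathcal P|^2+|\mathcal Q|^2)$, and each table enters at most one addition. All additions thus take time $\tilde O(N+1/\varepsilon)$.

It remains to build the menus. For one color, scan the grid points in decreasing order. Insert the line $D\mapsto m_i+c_iD$ of a flexible user once $D\le B_i$, and maintain the lower envelope in a balanced search tree. Insertions and queries take logarithmic amortized time.

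A class with $w\le1/2$ has $\tilde O(1/w)$ menus, each involving at most $w/\delta$ grid points. Class 1 has $\tilde O(1)$ menus. There are $\tilde O(N)$ menus in total, and each user occurs in at most $h$ of them. Building and trimming all menus therefore takes time $\tilde O(N+\varepsilon^{-1/2})$. ∎
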